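# Hiding the Monge Gap: Exponential Lower Bounds for Non-Adaptive Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

The Monge gap of Uscidda and Cuturi (2023) measures how far a map is from being an optimal transport (OT) map. It is evaluated on batches drawn from a reference measure, often together with a penalty on the Jacobian. We ask how much can be gained by changing the reference measure or the penalty. We consider the quadratic cost and sources $\mu=m^{\otimes d}$, where $m$ is a density on $[0,1]$.

If $m$ is not log-concave, we construct, for all large $d$, a random smooth 1-Lipschitz gradient map with Monge gap at least $cd$, where $c>0$ depends only on $m$. Yet for any batch of $n$ points chosen independently of the map, with probability at least $1-n^2e^{-cd}$ the map equals the gradient of a strongly convex function within distance $c\sqrt d$ of the batch. Exhibiting a violation of optimality with such batches therefore takes exponentially many points, whatever their distribution.

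The assumption on $m$ is exact. If $m$ is log-concave, $O(d/\varepsilon^3)$ Jacobians sampled from $\mu$ expose any gradient map with Monge gap at least $\varepsilon d$, provided the map and its Jacobian are 1-Lipschitz.

## 1. Introduction

Optimality of a transport map is a global property, whereas a training step inspects the map at a few points. A method that enforces optimality through a penalty relies on those points revealing a defect whenever there is one.

**The Monge gap and its reference measure.** Uscidda and Cuturi (2023) train an unconstrained map $T$ with a fitting loss and the Monge gap $\mathcal M_\rho(T)$, the excess of its transport cost over the optimal cost from $\rho$ to $T\sharp\rho$. For continuous maps, a vanishing gap implies optimality for every source supported in the support of $\rho$, and the plug-in estimator is consistent. For the quadratic cost they also penalize asymmetry of the Jacobian. Their main experiments take $\rho$ equal to the source $\mu$, and they leave better choices of $\rho$ open.

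**On the room for improvement.** Independent samples are far apart in high dimension, so they are easily matched optimally by a poor map. Several remedies suggest themselves. One could spread $\rho$ beyond the data, add noisy copies of the samples, interpolate between them, or penalize negative eigenvalues of the Jacobian. One might expect these remedies to work for sources with convex support and good concentration.

We show that they can all fail at once. This happens, for every $a>0$, when the coordinates of the source are independent with density

$$m_a(z)\propto 1+a\,(z-\tfrac12)^2,\qquad z\in[0,1].$$

This source is a $(1+a)$-bi-Lipschitz image of the uniform measure on the cube. For $a=0$, by contrast, a batch of size linear in $d$ suffices in the sense of Theorem 3.2.

**Contributions.** We work with the quadratic cost and $\mu=m^{\otimes d}$, for a density $m$ on $[0,1]$.

- For every $m$ that is not log-concave and all large $d$, we construct a random smooth potential whose gradient has Monge gap of order $d$. With probability $1-e^{-cd}$, the potential is strongly convex within distance $c\sqrt d$ of any prescribed affine subspace of dimension at most $cd$ (Theorem 3.3).
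- We deduce that every reference measure has a far-from-optimal map on which the empirical Monge gap and the Jacobian penalties above vanish with high probability, up to exponential batch sizes (Corollary 3.5). The lower bound also holds for arbitrarily correlated batches that do not depend on the map.
- We prove a polynomial upper bound for log-concave sources and the same class of potentials (Proposition 5.1). Log-concavity of $m$ is thus the exact dividing line.

## 2. Background on optimal transport

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We identify a density with its measure, and a linear form with its vector. The class $\mathcal F_d$ consists of the smooth functions $f:\mathbb R^d\to\mathbb R$ with

$$\|\nabla^2f(x)\|\le1,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le|x-y|\qquad\text{for all }x,y.$$

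**The quadratic Monge gap.** Expanding the squares gives

$$\mathcal M_\mu(T):=\int|x-T(x)|^2\,d\mu-W_2^2(\mu,T\sharp\mu)=2\sup_{X\sim\mu,\;Y\sim\mu}\mathbb E\langle T(X),Y-X\rangle,\tag{1}$$

where the supremum is over couplings. The gap vanishes on gradients of convex functions. If $\nabla^2f\succeq-I$, then $\langle\nabla f(x),y-x\rangle\le f(y)-f(x)+\frac12|x-y|^2$. For compactly supported $\mu$, every coupling in (1) then satisfies

$$2\,\mathbb E\langle\nabla f(X),Y-X\rangle\le\mathbb E|X-Y|^2.\tag{2}$$

In particular, $\mathcal M_\mu(\nabla f)\le d$ when $f\in\mathcal F_d$ and $\mu$ is supported in $[0,1]^d$. A gap of order $d$ is the largest possible.

**Log-concavity.** A density is log-concave if it equals $e^{-V}$ almost everywhere for a convex $V$ with values in $(-\infty,+\infty]$. A density that is a weak limit of log-concave densities is log-concave (Borell, 1974, 1975).

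**Change of variables.** Let $\nu,\mu$ be compactly supported densities, and suppose that the support $K$ of $\mu$ is convex. The OT map from $\nu$ to $\mu$ is $\nabla\psi$, for a convex $\psi:\mathbb R^d\to\mathbb R$ with subgradients in $K$ (Brenier, 1991). It satisfies $\nu=\mu(\nabla\psi)\det\nabla^2\psi$ at $\nu$-almost every point, where $\nabla^2\psi$ is the Alexandrov Hessian (McCann, 1997).

## 3. Detecting the Monge Gap

We first define what it means for a batch to reveal a defect, without reference to a particular regularizer.

**Definition 3.1 (Refuting batches).** A finite set $Q\subset\mathbb R^d$ *refutes* $f$ if no convex function on $\mathbb R^d$ has the same values, gradients and Hessians as $f$ on $Q$.

For $\mu=m^{\otimes d}$, let $n_d(m,\varepsilon)$ be the least $n$ for which some random batch $Q=\{X_1,\dots,X_n\}$ satisfies

$$\mathbb P(Q\text{ refutes }f)\ge\tfrac12\qquad\text{for every }f\in\mathcal F_d\text{ with }\mathcal M_\mu(\nabla f)\ge\varepsilon d.$$

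The joint law of the points is arbitrary. It may depend on $m,d,\varepsilon$, but not on $f$.

A batch refutes $f$ if its empirical Monge gap is positive, or if it contains a point where $\nabla^2f$ has a negative eigenvalue.

**Theorem 3.2 (Dichotomy).** *Let $m$ be a probability density on $[0,1]$.*

1. *If $m$ is not log-concave, there is $c>0$ such that $n_d(m,\varepsilon)\ge e^{cd}$ for all $0<\varepsilon\le c$ and all large $d$.*
2. *If $m$ is log-concave, then $n_d(m,\varepsilon)\le\lceil 2\cdot10^4\,d/\varepsilon^3\rceil$ for all $d$ and all $0<\varepsilon\le1$.*

Part 2 is proved in §5. Part 1 follows from our main construction, carried out in §4.

**Theorem 3.3 (A hidden gap).** *Let $m$ be a probability density on $[0,1]$ that is not log-concave, and let $\mu=m^{\otimes d}$. There is $c=c(m)>0$ such that, for all large $d$, some random $f\in\mathcal F_d$, taking finitely many values, has the following properties.*

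1. *Every realization satisfies $\mathcal M_\mu(\nabla f)\ge cd$.*
2. *For every fixed affine subspace $E\subset\mathbb R^d$ of dimension at most $cd$,*

$$\mathbb P\Big(\nabla^2f(y)\succeq cI\ \text{ whenever }\operatorname{dist}(y,E)\le c\sqrt d\Big)\ge1-e^{-cd}.$$

For the rest of this section, $m,c,d$ and the random $f$ are as in Theorem 3.3.

### 3.1. Arbitrary Batches.

**Corollary 3.4.** *Let $Q$ be a batch of $n$ points independent of $f$. With probability at least $1-n^2e^{-cd}$, there is a $c$-strongly convex $\varphi:\mathbb R^d\to\mathbb R$ that equals $f$ at all points within distance $c\sqrt d$ of $Q$.*

*Proof.* Call a pair $(x,x')$ *safe* if $\nabla^2f\succeq cI$ within distance $c\sqrt d$ of the segment $[x,x']$. Apply Theorem 3.3 to a line through each pair. With the stated probability, all pairs in $Q^2$ are safe.

Let $Q^+$ be the closed $c\sqrt d$-neighborhood of $Q$. A segment between two points $y,z\in Q^+$ stays within distance $c\sqrt d$ of a safe segment, so

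$$f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle+\tfrac c2|z-y|^2.$$

For $z\in\mathbb R^d$, let $\varphi(z)$ be the maximum of the right-hand side over $y\in Q^+$. This function is $c$-strongly convex and equals $f$ on $Q^+$. ∎

*Proof of Theorem 3.2, part 1.* Suppose a batch refutes each realization of $f$ with probability at least $1/2$. Averaging over $f$ gives $n^2e^{-cd}\ge1/2$. The claim follows with $c/3$ in place of $c$. ∎

### 3.2. Consequences for the Reference Measure.

**Corollary 3.5.** *For every probability measure $\rho$ on $\mathbb R^d$, there is a deterministic map $T=\nabla f$, with $f\in\mathcal F_d$, such that:*

1. *$\mathcal M_\mu(T)\ge cd$, and the OT map $T^\star$ from $\mu$ to $T\sharp\mu$ satisfies $\|T-T^\star\|_{L^2(\mu)}^2\ge c^2d/4$.*
2. *For every $n$, if $\hat\rho_n$ is the empirical measure of $n$ independent samples from $\rho$, then with probability at least $1-n^2e^{-cd}$ we have $\mathcal M_{\hat\rho_n}(T)=0$, and the Jacobian of $T$ is symmetric and at least $cI$ at every sample.*

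*Proof.* By Fubini's theorem, for some realization of $f$ the unsafe pairs have $\rho\otimes\rho$-measure at most $e^{-cd}$. The pair $(x,x)$ is safe whenever some $(x,x')$ is safe. A union bound and the preceding proof give part 2. For part 1, (1) gives

$$cd\le\mathcal M_\mu(T)\le\mathcal M_\mu(T^\star)+2\sqrt d\,\|T-T^\star\|_{L^2(\mu)},$$

and $\mathcal M_\mu(T^\star)=0$. ∎

For the target $\nu=T\sharp\mu$, this map fits exactly and has zero conservativity penalty. On the batches above, even the entropic Monge gap takes the same value on $T$ as on the gradient of a strongly convex function.

## 4. Hiding the Monge Gap

We now prove Theorem 3.3. We group the coordinates into blocks of bounded size and give the blocks a weak random interaction. A convex potential resists motion of each block, except along the middle of one thin convex set. The source puts far more blocks at the two ends of that set than in its middle. Moving these blocks jointly from end to end lowers the transport cost. Negative curvature, however, appears only when many blocks are in the middle, and a random grouping makes this unlikely at every prescribed point.

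Throughout this section, $m$ is not log-concave and $\delta=10^{-7}$. Constants may depend on $m$, but not on $d$.

### 4.1. Amplifying a Failure of Log-Concavity.

**Lemma 4.1.** *There are an integer $k_0$, a compact convex set $P\subset\mathbb R^{k_0}$, a nonzero linear form $\ell$, and an involutive permutation $\iota$ of the coordinates such that $\iota P=P$, $\ell\circ\iota=-\ell$, $|\ell(x)|\le1$ on $P$, and*

$$q_0:=m^{\otimes k_0}(P)>0,\qquad m^{\otimes k_0}\{x\in P:|\ell(x)|\le1-\delta\}\le\delta q_0.$$

*Proof.* The continuous densities $z\mapsto m([z-r,z+r])/(2r)$ converge weakly to $m$ as $r\to0$. One of them is therefore not log-concave, and by continuity it violates the midpoint inequality. So there are a compact interval $J$ and $a>0$ such that the continuous even function

$$w(t)=m(J+t)\,m(J-t)$$

satisfies $w(a)>w(0)$. Replace $a$ by the smallest maximizer of $w$ on $[0,a]$. Then $a>0$ and $w(t)<w(a)$ for $|t|<a$.

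Let $b$ be the mean of $m$ conditioned on $J+a$, minus its mean conditioned on $J-a$. We claim that $b>0$. This is clear if the overlap $J'=(J-a)\cap(J+a)$ has zero mass. Otherwise the mean on $J'$ lies between the two means, and $b=0$ would force $m(J-a)=m(J')=m(J+a)$. Since $J'\subset J$, this contradicts $w(a)>w(0)$.

Put $B_t=(J+t)\times(J-t)$, which has $m^{\otimes2}$-mass $w(t)$. On $\mathbb R^{2n}$, define

$$P_n=\bigcup_{|t|\le a}B_t^n,\qquad \ell_n(u_1,v_1,\dots,u_n,v_n)=\frac1{nb}\sum_{i=1}^n(u_i-v_i).$$

The set $P_n$ is the sum of a box and a segment, hence compact and convex. Its mass is at least $w(a)^n$. The permutation $\iota$ exchanging each $u_i$ with $v_i$ preserves $P_n$ and reverses the sign of $\ell_n$.

We claim that the points of $P_n$ with $\big||\ell_n(x)|-1\big|\ge\delta/3$ have mass $o(w(a)^n)$. Consider first the set $\widehat B=\bigcup_{a-s\le t\le a}B_t$. As $s\downarrow0$, its mass tends to $w(a)$, and the conditional mean of $(u-v)/b$ on it tends to $1$. Hoeffding's inequality gives $\kappa>0$ such that, for all small $s$ and all $n$,

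$$m^{\otimes2n}\{x\in\widehat B^n:|\ell_n(x)-1|\ge\delta/3\}\le2\big(m^{\otimes2}(\widehat B)\,e^{-\kappa}\big)^n.$$

Fix $s$ so that $m^{\otimes2}(\widehat B)e^{-\kappa}<w(a)$. This handles $t\in[a-s,a]$, and symmetry handles $t\in[-a,-a+s]$.

By compactness, the remaining range $|t|\le a-s$ is covered by finitely many intervals, on each of which the union of the $B_t$ has mass less than $w(a)$. This range therefore contributes $o(w(a)^n)$ in total, which proves the claim.

For large $n$, take $\ell=\ell_n/(1+\delta/3)$ and $P=\{x\in P_n:|\ell(x)|\le1\}$. Since $(1-\delta/3)/(1+\delta/3)>1-\delta$, they have the required properties. ∎

### 4.2. Controlling All Product Laws.

A reference measure could place much of its mass in the middle of $P$. We prevent this by appending coordinates that reject every marginal far from $m$.

**Lemma 4.2.** *There are $k>k_0$ and compact convex sets $C\subset\operatorname{int}C^+\subset\mathbb R^k$, with $C$ the product of $P$ and a box, such that $q:=m^{\otimes k}(C)>0$ and, for every probability measure $p$ on $\mathbb R$,*

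$$p^{\otimes k}(C^+)\le4q,\qquad p^{\otimes k}\{x\in C^+:|\ell(x)|\le1-\delta\}\le4\delta q.$$

*Here and below, $\ell$ and $\iota$ act on the first $k_0$ coordinates.*

*Proof.* Choose a compact convex neighborhood $P^+$ of $P$ so small that

$$p^{\otimes k_0}(P^+)<2q_0,\qquad p^{\otimes k_0}\{x\in P^+:|\ell(x)|\le1-\delta\}<2\delta q_0\tag{3}$$

holds for $p=m$. Both sets are closed. By the portmanteau theorem, there is $\tau>0$ such that (3) holds whenever the distribution functions of $p$ and $m$ differ by at most $\tau$ everywhere.

Choose $n\ge2/\tau$ with $e^{-n\tau^2/2}\le2\delta q_0$. Partition $\mathbb R$ into $n$ consecutive intervals $J_i$ of $m$-mass $1/n$. Choose compact intervals $I_i\subset\operatorname{int}I_i^+$, with $I_i^+\subset J_i$, such that $\prod_i m(I_i)\ge n^{-n}/2$. Set

$$C=P\times\prod_iI_i,\qquad C^+=P^+\times\prod_iI_i^+.$$

Then $q\ge q_0n^{-n}/2$.

Let $\Delta$ be the total variation distance between $(p(J_i))_i$ and the uniform distribution on $n$ points. Pinsker's inequality gives

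$$\prod_ip(I_i^+)\le\prod_ip(J_i)\le n^{-n}e^{-2n\Delta^2}.$$

If $\Delta\le\tau/2$, the distribution functions differ by at most $\Delta+1/n\le\tau$, and both claims follow from (3). If $\Delta>\tau/2$, then $p^{\otimes k}(C^+)\le2\delta q_0n^{-n}\le4\delta q$, which again gives both. ∎

Define a weight on $\mathbb R^k$ by

$$\omega(x)=\begin{cases}1&\text{if }x\in C^+\text{ and }|\ell(x)|\le1-\delta,\\ \delta&\text{if }x\in C^+\text{ and }|\ell(x)|>1-\delta,\\ \delta q&\text{if }x\notin C^+.\end{cases}$$

By Lemma 4.2,

$$\int\omega\,dp^{\otimes k}\le9\delta q\qquad\text{for every probability measure }p\text{ on }\mathbb R.\tag{4}$$

### 4.3. The Potential.

**One block.** Choose $\eta>0$ such that $C^+$ contains the closed $2\eta$-neighborhood of $C$, and $|\ell(z)|\le\delta$ whenever $|z|\le\eta$. Let $h:\mathbb R\to\mathbb R$ be smooth and even, with $1\le h''\le1/\delta$ and

$$h''(t)=1\ \text{ for }|t|\le1-3\delta,\qquad h''(t)=1/\delta\ \text{ for }|t|\ge1-2\delta.$$

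Then $th'(t)\le4$ for $|t|\le1$.

Lemma A.1, after scaling, gives a smooth convex $g_0\ge0$ with bounded second and third derivatives, which vanishes on $C$ and satisfies $\nabla^2g_0\succeq\ell\ell^\top/(\delta q)$ at distance at least $\eta$ from $C$. Put $g=h\circ\ell+g_0$. Then $\nabla^2g\succeq\ell\ell^\top$ everywhere, and

$$\nabla^2g(y)\succeq\frac{\ell\ell^\top}{\omega(x)}\qquad\text{whenever }|y-x|\le\eta.\tag{5}$$

Indeed, if $|\ell(x)|>1-\delta$ then $h''(\ell(y))=1/\delta$, and if $x\notin C^+$ then $\operatorname{dist}(y,C)>\eta$.

**The interaction.** Let $N=\lfloor d/k\rfloor$. Let $W$ be a symmetric $N\times N$ matrix with zero diagonal and independent uniform signs above the diagonal. We use the following standard estimate, proved in Appendix A.2.

**Lemma 4.3.** *If $A$ is a fixed diagonal matrix with $\|A\|\le1$ and $\|A\|_F^2\le r$, then $\mathbb P(\|AWA\|>4\sqrt r)\le e^{-r/40}$.*

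For $S\subset\{1,\dots,N\}$, let $W_S$ be the principal submatrix indexed by $S$. Call $S$ *good* if

$$|S|-1\ge qN/2\qquad\text{and}\qquad\|W_S\|\le4\sqrt{2qN}.$$

Suppose $S$ contains each index independently with probability $q$, independently of $W$. The law of large numbers and Lemma 4.3 show that $S$ is good with probability tending to one. By Markov's inequality and Lemma 4.3 with $A=I$, for large $d$ the event

$$\|W\|\le4\sqrt N,\qquad\mathbb P(S\text{ is good}\mid W)\ge\tfrac12\tag{6}$$

has probability at least $1/2$. From now on we condition $W$ on (6). This at most doubles the probability in Lemma 4.3.

**The full potential.** Let $\pi$ be a uniform permutation of the $d$ coordinates, independent of $W$. Split the first $kN$ permuted coordinates of $x$ into blocks $x^{(1)},\dots,x^{(N)}\in\mathbb R^k$. Set

$$r=12\delta qN,\qquad\beta=\frac1{4\sqrt r},\qquad c_0=\operatorname{diam}(C)^{-2},$$

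and define

$$F(x)=\frac{c_0}2|x|^2+\sum_{j=1}^Ng(x^{(j)})+\frac\beta2\sum_{i,j=1}^NW_{ij}\,\ell(x^{(i)})\,\ell(x^{(j)}).\tag{7}$$

The Hessian of the middle term is block diagonal, and $\beta\|W\|\le(12\delta q)^{-1/2}$. Hence $f=F/L$ belongs to $\mathcal F_d$ for a constant $L$ independent of $d$. Theorem 3.3 follows for this $f$ from the next two propositions, with $c$ small enough.

### 4.4. The Gap Is Large.

**Proposition 4.4.** *Every realization of $F$ satisfies $\mathcal M_\mu(\nabla F)\ge2qN$.*

*Proof.* Fix $\pi$ and $W$. We construct a coupling for (1). For $X\sim\mu$, the set $S=\{j:X^{(j)}\in C\}$ contains each index independently with probability $q$. We draw $S$ first. If it is not good, we take $Y=X$.

Suppose $S$ is good. Outside the blocks in $S$, draw the coordinates of $X$ from their conditional law and copy them into $Y$. For $j\in S$, draw independent points $Z_j$ from $m^{\otimes k}$ conditioned on $C\cap\{\ell>0\}$. By Lemma 4.1,

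$$\alpha:=\mathbb E\,\ell(Z_j)\ge(1-\delta)^2.$$

Independently, draw jointly Gaussian vectors $G,G'\in\mathbb R^S$, each standard, with cross-covariance $O=W_S/\|W_S\|$. This is possible because $\|O\|=1$. Let $\sigma,\sigma'$ be their vectors of signs. Put $X^{(j)}=Z_j$ if $\sigma_j=1$ and $X^{(j)}=\iota Z_j$ otherwise. Define $Y^{(j)}$ in the same way from $\sigma'_j$.

Each of $\sigma,\sigma'$ has independent uniform coordinates, and $m^{\otimes k}$ conditioned on $C$ is $\iota$-invariant. Thus both $X$ and $Y$ have law exactly $\mu$. Sheppard's formula for Gaussian signs gives

$$\mathbb E\,\sigma_i\sigma'_j=\tfrac2\pi\arcsin O_{ij}.$$

We compute the contribution of each term of (7) to $\mathbb E\langle\nabla F(X),Y-X\rangle$, conditionally on a good $S$.

*First term.* Since $|X|=|Y|$, it contributes $-\frac{c_0}2\mathbb E|X-Y|^2\ge-|S|/2$.

*Second term.* We have $\nabla g_0=0$ on $C$. Also, $h'$ is odd, and $\mathbb E\,\sigma_j\sigma'_j=0$ because $O_{jj}=0$. The contribution is therefore

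$$-\sum_{j\in S}\mathbb E\big[\ell(Z_j)\,h'(\ell(Z_j))\big]\ge-4|S|.$$

*Third term.* Pairs with an index outside $S$ contribute zero, since the signs are centered and independent of the other blocks. Since $W_{ii}=0$ and $\mathbb E\,\sigma_i\sigma_j=0$ for $i\ne j$, what remains is

$$\frac{2\beta\alpha^2}\pi\sum_{i,j\in S}W_{ij}\arcsin O_{ij}\ \ge\ \frac\beta2\cdot\frac{|S|(|S|-1)}{\|W_S\|}\ \ge\ \frac{|S|}{64\sqrt{24\delta}}\ \ge\ 10|S|.$$

Here we used $u\arcsin u\ge u^2$ and $2\alpha^2/\pi\ge1/2$.

The total is at least $5|S|\ge5qN/2$. By (6), $S$ is good with probability at least $1/2$, so (1) proves the claim. ∎

### 4.5. Convexity Near a Prescribed Subspace.

**Proposition 4.5.** *There is $\varepsilon>0$ such that, for all large $d$ and every affine subspace $E$ of dimension at most $\varepsilon d$, with probability at least $1-e^{-\varepsilon d}$ we have $\nabla^2F\succeq c_0I$ at all points within distance $\varepsilon\sqrt d$ of $E$.*

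*Proof.* **Discretization.** Choose $R$ with $C^+\subset(-R,R)^k$. Choose a finite grid $\Gamma\subset[-R,R]$ such that rounding each coordinate to the nearest grid point moves every point of $[-R,R]^k$ by at most $\eta/2$. Denote this rounding by $x\mapsto\bar x$, in any dimension, with ties rounded down. For $x,y\in\mathbb R^k$,

$$\nabla^2g(y)\succeq\frac{\ell\ell^\top}{\omega(\bar x)}\qquad\text{whenever }|y-x|\le\eta/2.\tag{8}$$

For $x\in[-R,R]^k$, this is (5) at $\bar x$. For other $x$, it follows from (5) at $x$, since $\omega(x)=\delta q\le\omega(\bar x)$.

The rounding of a point of $\mathbb R^d$ is determined by its membership in fewer than $|\Gamma|d$ half-spaces. The usual cell count for hyperplane arrangements shows that $\bar E=\{\bar x:x\in E\}$ has at most $\sum_{i\le\varepsilon d}\binom{|\Gamma|d}{i}$ elements. This set does not depend on $\pi$ or $W$.

**One rounded point.** Fix $z\in\bar E$, and let $p$ be the empirical distribution of its coordinates. Each block $z^{(j)}$ is a sample without replacement from these coordinates. Its law is within $k^2/d$ of $p^{\otimes k}$ in total variation. By (4), for large $d$,

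$$\mathbb E\sum_j\omega(z^{(j)})\le10\delta qN.$$

A transposition changes the sum by at most $2$. Revealing $\pi$ one entry at a time therefore gives a martingale with increments bounded by $2$ (Maurey, 1979). Azuma's inequality yields

$$\mathbb P\Big(\sum_j\omega(z^{(j)})>11\delta qN\Big)\le\exp\Big(-\frac{(\delta qN)^2}{8d}\Big).\tag{9}$$

Take $\varepsilon$ small enough that $4\varepsilon^2d/\eta^2\le\delta qN$. For $B\subset\{1,\dots,N\}$ with $|B|\le4\varepsilon^2d/\eta^2$, let $A_{z,B}$ be the diagonal matrix with entries $1$ for $j\in B$ and $\omega(z^{(j)})^{1/2}$ for $j\notin B$. Its operator norm is at most $1$. Outside the event in (9), its squared Frobenius norm is at most $r$. Applying Lemma 4.3 conditionally on $\pi$ gives, for large $d$,

$$\mathbb P\big(\beta\|A_{z,B}WA_{z,B}\|>1\big)\le e^{-(\delta qN)^2/(8d)}+2e^{-r/40}\le e^{-c_1d},$$

where $c_1>0$ does not depend on $\varepsilon$.

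**Union bound.** The number of pairs $(z,B)$ is at most $e^{\kappa(\varepsilon)d}$, where $\kappa(\varepsilon)\to0$ as $\varepsilon\to0$. Fix $\varepsilon$ with $\kappa(\varepsilon)+\varepsilon\le c_1$. With probability at least $1-e^{-\varepsilon d}$, we have $\beta\|A_{z,B}WA_{z,B}\|\le1$ for all pairs.

On this event, let $x\in E$ and $|y-x|\le\varepsilon\sqrt d$. The set $B=\{j:|y^{(j)}-x^{(j)}|>\eta/2\}$ has at most $4\varepsilon^2d/\eta^2$ elements. Put $A=A_{\bar x,B}$. For $\xi\in\mathbb R^d$, let $s=(\ell(\xi^{(j)}))_j$. Using (8) outside $B$ and $\nabla^2g\succeq\ell\ell^\top$ on $B$, we obtain

$$\langle\xi,\nabla^2F(y)\xi\rangle\ \ge\ c_0|\xi|^2+|A^{-1}s|^2+\beta\langle A^{-1}s,(AWA)A^{-1}s\rangle\ \ge\ c_0|\xi|^2.\qquad∎$$

## 5. Log-Concave Sources

We now show that the assumption on $m$ cannot be removed. The following bound needs no product structure. We have not optimized its dependence on the parameters.

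**Proposition 5.1.** *Let $\mu$ be a log-concave density on $\mathbb R^d$ whose support $K$ has diameter at most $D$. For $f\in\mathcal F_d$ and $\lambda>0$, let $p_\lambda$ be the $\mu$-probability that $\nabla^2f$ has an eigenvalue below $-\lambda$. Then*

$$\mathcal M_\mu(\nabla f)\le6\lambda D^2+4p_\lambda\Big(\frac{16D^4}{\lambda^2}+D^2\Big).$$

*Proof.* **Reductions.** Fix $x_0\in K$, and let $\tilde\mu=e^{-V}$ be the probability density proportional to $\mu(x)e^{-|x-x_0|^2/(2D^2)}$. Then $V$ is $D^{-2}$-strongly convex and $\mu/2\le\tilde\mu\le2\mu$. Any coupling of $\mu/2$ with itself extends by the identity to a coupling of $\tilde\mu$ with itself. Hence $\mathcal M_\mu\le2\mathcal M_{\tilde\mu}$.

Let $H=\{x\in K:\nabla^2f(x)\succeq-\lambda I\}$. If $H$ is empty, the claim follows from (2). Otherwise set

$$\zeta=\big(1-\operatorname{dist}(\cdot,H)/\lambda\big)_+.$$

By Fubini's theorem, we can choose $\lambda'\in(2\lambda,3\lambda)$ such that $u=f+\frac{\lambda'}2|\cdot|^2$ has an invertible Hessian almost everywhere. Since $\nabla^2f$ is 1-Lipschitz, $\nabla^2u\succ0$ on $\{\zeta>0\}$. By (1),

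$$\mathcal M_{\tilde\mu}(\nabla f)\le\mathcal M_{\tilde\mu}(\nabla u)+3\lambda D^2.\tag{10}$$

**A pointwise inequality.** By the area formula, $\nu=\nabla u\sharp\tilde\mu$ has a density, and $\nu(\nabla u)\,|\det\nabla^2u|\ge\tilde\mu$ almost everywhere. Let $\nabla\psi$ be the OT map from $\nu$ to $\tilde\mu$, as in §2. The map $R=\nabla\psi\circ\nabla u$ preserves $\tilde\mu$, and $(X,R(X))$ attains the supremum defining $\mathcal M_{\tilde\mu}(\nabla u)$ in (1).

On $\{\zeta>0\}$, the matrix $J=\nabla^2\psi(\nabla u)\,\nabla^2u$ is the product of a positive semidefinite and a positive definite matrix, so its eigenvalues are real and nonnegative. The change of variables formula gives $\tilde\mu(R)\det J\ge\tilde\mu$. Hence, $\tilde\mu$-almost everywhere on this set,

$$\operatorname{tr}J-d\ \ge\ \log\det J\ \ge\ V(R)-V(x)\ \ge\ \langle\nabla V(x),R-x\rangle+\frac{|R-x|^2}{2D^2}.\tag{11}$$

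**Integration by parts.** Let $\psi_s$ be a mollification of $\psi$, and put $R_s=\nabla\psi_s\circ\nabla u$. This smooth map takes values in $K$, so $R_s-x$ has nonpositive outward normal component on $\partial K$. The density $e^{-V}$ is bounded, locally Lipschitz in the interior of $K$, and unimodal on lines. It therefore belongs to $W^{1,1}(\operatorname{int}K)$. The divergence theorem applied to $\zeta^2(R_s-x)e^{-V}$ gives

$$\int\zeta^2\big(\operatorname{div}R_s-d-\langle\nabla V,R_s-x\rangle\big)\,d\tilde\mu\le2\int\zeta\,|\nabla\zeta|\,|R_s-x|\,d\tilde\mu.$$

Since $\nu$ has a density, $R_s\to R$ and $\operatorname{div}R_s\to\operatorname{tr}J$ hold $\tilde\mu$-almost everywhere as $s\to0$. Apply Fatou's lemma to $\zeta^2\operatorname{div}R_s\ge0$, and dominated convergence to the other terms. With (11), this gives

$$\frac1{2D^2}\int\zeta^2|R-x|^2\,d\tilde\mu\le2\int\zeta\,|\nabla\zeta|\,|R-x|\,d\tilde\mu.$$

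We have $|\nabla\zeta|\le\lambda^{-1}\mathbf 1_{H^c}$ almost everywhere. The Cauchy–Schwarz inequality therefore yields

$$\int\zeta^2|R-x|^2\,d\tilde\mu\le\frac{16D^4}{\lambda^2}\,\tilde\mu(H^c).$$

Finally, $\zeta=1$ on $H$ and $\tilde\mu(H^c)\le2p_\lambda$. By (2),

$$\mathcal M_{\tilde\mu}(\nabla u)\le\int|R-x|^2\,d\tilde\mu\le2p_\lambda\Big(\frac{16D^4}{\lambda^2}+D^2\Big).$$

Combine this with (10) and $\mathcal M_\mu\le2\mathcal M_{\tilde\mu}$. ∎

*Proof of Theorem 3.2, part 2.* Take $D^2=d$ and $\lambda=\varepsilon/12$. If $\mathcal M_\mu(\nabla f)\ge\varepsilon d$, then $\varepsilon/2\le4p_\lambda(2304\,d/\varepsilon^2+1)$, so $p_\lambda\ge\varepsilon^3/(2\cdot10^4d)$. A batch of $\lceil2\cdot10^4d/\varepsilon^3\rceil$ independent samples from $\mu$ finds a negative eigenvalue with probability at least $1-e^{-1}$. ∎

## 6. Related works

**Optimality on minibatches.** Small planar rotations are the classical maps that are optimal on all batches of a given size without being optimal (Asplund, 1970; Bartz et al., 2007). Their gap tends to zero with the batch size, and their Jacobians are not symmetric. The closest examples we know are those of Chambolle and Hertrich (2026), who build non-optimal $N$-cyclically monotone maps that act by translations on $2N+1$ small balls. There the source is disconnected and depends on the batch size. They also prove that, under a support condition, a gradient constraint on the velocity field restores optimality.

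Those examples pass every batch in the support of the source. Ours passes a batch with high probability, but the batch may lie anywhere in $\mathbb R^d$ and have exponential size. The normalized gap stays bounded below, and the source can be any $m^{\otimes d}$ with $m$ a non-log-concave density on $[0,1]$. Boïté et al. (2026) study a different question, the convergence of averaged minibatch plans to the optimal plan.

**Testing convexity.** Definition 3.1 describes a non-adaptive test with one-sided error. Exponential lower bounds are known for the line-segment test of convex sets (Rademacher and Vempala, 2004), for one-sided tests of convex sets from Gaussian samples (Chen et al., 2017), and for non-adaptive tests of convex functions on grids (Belovs et al., 2020). These results measure the size of the set on which an object must be changed, and assume no smoothness. Here the potentials have uniformly bounded second and third derivatives, and the defect is an excess transport cost of maximal order.

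**Origin of the tools.** The interaction in (7) has the form of the Sherrington–Kirkpatrick Hamiltonian. The use of correlated Gaussian signs follows the rounding of Goemans and Williamson (1995). Lemma 4.2 is an application of the method of types. Cover and Zhang (1994) showed that a density is log-concave exactly when averaging two dependent copies can never increase its entropy. Their theorem suggested that a bound uniform over product laws should hold, although our proof does not use it.

Section 5 is a localized form of the transport arguments of Gromov (1986) and Cordero-Erausquin (2002). Kolesnikov (2010, §4) applies the same trace–determinant inequality to a composition of two convex gradients.

**Conclusion.** For the quadratic cost and sources $m^{\otimes d}$ on the cube, polynomial non-adaptive batches can refute all potentials in $\mathcal F_d$ with gap at least $\varepsilon d$, for every fixed $\varepsilon>0$, exactly when $m$ is log-concave. Otherwise no choice of reference measure avoids an exponential batch size. The lower bound is a worst-case asymptotic statement, and its constant $c(m)$ is very small. It does not show that training converges to the maps we construct. Nor does it cover estimators that infer a gap without exhibiting a violation, or batches chosen after inspecting the map. Letting the reference measure depend on the current map therefore remains a possible way around it.

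## A. Proofs

### A.1. A Convex Function Vanishing on a Convex Set.

**Lemma A.1.** *Let $C\subset\mathbb R^k$ be nonempty, compact and convex, and let $U\supset C$ be open. There is a smooth convex function $g_0\ge0$, with bounded second and third derivatives, such that $g_0=0$ on $C$ and $\nabla^2g_0\succeq I$ outside $U$.*

*Proof.* The set $C$ is the intersection of the closed balls of positive radius that contain it. By compactness, finitely many of them, with centers $a_i$ and radii $R_i$, have intersection contained in $U$. The continuous function $\max_i(|x-a_i|-R_i)$ is positive outside $U$ and tends to infinity with $|x|$. It is therefore at least some $s_0>0$ outside $U$.

Let $\chi$ be smooth and zero on $(-\infty,0]$, with $\chi''>0$ on $(0,\infty)$ and $\chi''=1$ on $[1,\infty)$. Each function $\chi(|x-a_i|-R_i)$ is smooth, convex and nonnegative. It vanishes on $C$ and has bounded second and third derivatives. Where $s=|x-a_i|-R_i>0$, its Hessian has eigenvalues $\chi''(s)$ and $\chi'(s)/(s+R_i)$. Both are bounded below by a positive constant for $s\ge s_0$. A large multiple of the sum of these functions has the required properties. ∎

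### A.2. Proof of Lemma 4.3.

Let $Z$ be an $N\times N$ matrix of independent standard Gaussians, and realize $W_{ij}=\operatorname{sign}(Z_{ij}+Z_{ji})$ for $i\ne j$. Then $W=\frac{\sqrt\pi}2\,\mathbb E[Z+Z^\top\mid W]$, so

$$\|AWA\|\le\sqrt\pi\;\mathbb E\big[\|AZA\|\mid W\big].$$

Chevet's inequality with Gordon's constant (Gordon, 1985) gives $\mathbb E\|AZA\|\le2\|A\|\|A\|_F\le2\sqrt r$. The function $Z\mapsto\|AZA\|$ is 1-Lipschitz for the Frobenius norm. Jensen's inequality and Gaussian concentration give, for $s\ge0$,

$$\mathbb E\,e^{s\|AWA\|}\le\exp\big(2s\sqrt{\pi r}+\pi s^2/2\big).$$

Optimizing Markov's inequality over $s$ yields

$$\mathbb P\big(\|AWA\|>4\sqrt r\big)\le\exp\Big(-\frac{(4-2\sqrt\pi)^2}{2\pi}\,r\Big)\le e^{-r/40}.\qquad∎$$
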